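\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Pro}{\textsf{Pro}}
\newcommand{\Opp}{\textsf{Opp}}
\newcommand{\win}{\mathit{win}}
\newcommand{\sgn}{\mathit{sgn}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\pwin}{\textit{P-Win}}
\newcommand{\RR}{\mathbb{R}}

\title{Cancelling Over-Counting under the Constellation Approach:\\ Positional Disputes on Bounded Tree-Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the constellation approach, the acceptance probability of an argument is the total probability of the scenarios in which it can be defended. Dynamic programming on tree-decompositions naturally counts defences instead of scenarios, and hence over-counts. We show that, if acceptance is decided by a two-player game, a local signed count of strategies removes the over-counting. This count is correct in all arenas exactly if the winning condition is positional for both players. As a consequence, on bounded tree-width the winning probability is computable in polynomial time for parity conditions with any number of priorities, and for mean-payoff conditions with unary weights. For priorities up to $d$ and a decomposition of width $k$, a second cancellation reduces the cost to $O(dk)^k\cdot n$ arithmetic operations. The problem is W[1]-hard for the parameter $k$ alone. We obtain algorithms with $2^{O(k\log k)}\cdot n$ operations for grounded acceptance in probabilistic abstract and flat assumption-based frameworks, for credulous acceptance in bipartite abstract frameworks, and for propositional probabilistic normal logic programs under the well-founded semantics.
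\end{abstract}

\section{Introduction}

In computational argumentation a claim is accepted if it can be defended against all counter-arguments~\cite{Dung95}. Such a defence is often described as a dispute between a proponent and an opponent, in which the proponent needs a winning strategy~\cite{MC09}. The rules of the dispute must say who wins if it goes on forever. For the grounded semantics of abstract frameworks, the opponent does. Once arguments are built from rules~\cite{BDKT97}, the answer depends on which side is reasoning in a circle. This is a parity condition with two priorities. More priorities express deeper nestings of least and greatest fixed points.

The constellation approach~\cite{LON11} makes the components of a framework uncertain and asks for the probability of acceptance, which is $\#$P-hard to compute~\cite{FFF19}. Popescu and Wallner~\cite{PW24} used tree-decompositions to compute the probability that a \emph{given} set is a complete extension. They left acceptance for future work and identified over-counting as the obstacle: a scenario may have many witnesses of acceptance, but must contribute only once.

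The standard remedy is to keep one table row for each possible behaviour of the processed part of the instance. For two-player disputes this is expensive. With $d$ priorities there are $2^{\Omega(d)}$ behaviours already at tree-width four (Example~\ref{ex:many}), so the remedy does not give polynomial time even on bounded tree-width.

We instead let superfluous witnesses cancel one another. The contributions are the following.
\begin{itemize}
\item We write the outcome of a two-player game as a signed sum of outcomes of one-player games, with a sign that is a product over positions. This identity characterizes the winning conditions for which neither player needs memory (Theorem~\ref{thm:cancel}).
\item We derive a dynamic programming algorithm for every such condition that is prefix-independent (Theorem~\ref{thm:general}). On bounded tree-width it takes polynomial time for parity conditions with any number of priorities, and for mean payoff with unary weights.
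\item For parity conditions we lower the cost to $O(dk)^k\cdot n$ operations at width $k$ (Theorem~\ref{thm:parity}). Improving the exponent by a constant factor would do the same for the classical tree-width algorithm for binary constraint satisfaction over large domains (Theorem~\ref{thm:lower}).
\item We obtain the bound $2^{O(k\log k)}\cdot n$ for grounded acceptance in abstract and flat assumption-based frameworks, and for the well-founded semantics with unrestricted recursion through negation (Theorem~\ref{thm:arg}). It also holds for credulous acceptance in bipartite frameworks, which include the grid instances of~\cite{PW24}. Credulous acceptance in arbitrary frameworks is not covered.
\end{itemize}

\section{Background}

\paragraph{Argumentation and Logic Programs}
An argumentation framework (AF) is a finite directed graph $(A,R)$ of arguments and attacks~\cite{Dung95}. A set $S$ defends $a$ if $S$ attacks every attacker of $a$. A set without internal attacks is admissible if it defends its members, complete if it defends exactly its members, and stable if it attacks all other arguments. The grounded extension is the least fixed point of the map that sends $S$ to the set of arguments it defends.

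In a probabilistic AF (PAF), each argument is kept independently with a given probability, and so is each attack between kept arguments~\cite{LON11}. The (credulous) acceptance probability of $a$ is the probability that $a$ belongs to an extension of the resulting AF.

A flat assumption-based (ABA) framework~\cite{BDKT97} consists of propositional Horn rules, a set of atoms called assumptions that head no rule, and a contrary atom $\bar\alpha$ for each assumption $\alpha$. Let $\Th(S)$ be the set of atoms derivable from a set $S$ of assumptions. Then $S$ attacks $\alpha$ if $\bar\alpha\in\Th(S)$, and we write $U(S)$ for the set of assumptions that $S$ does not attack. The grounded assumption set $S^*$ is the least fixed point of $S\mapsto U(U(S))$, and the accepted atoms are those in $\Th(S^*)$. An AF is the special case with the arguments as assumptions, fresh contraries, and a rule $\bar a\leftarrow b$ for each attack $(b,a)$.

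For a propositional normal logic program, let $\Gamma(I)$ be the least model of the program obtained by deleting the rules with a negated atom in $I$ and dropping the remaining negative literals. Put $T_0=\emptyset$ and $T_{i+1}=\Gamma(\Gamma(T_i))$, and let $T$ be the limit. In the well-founded model, the true atoms are those in $T$ and the false atoms are those outside $\Gamma(T)$~\cite{VG93}.

In probabilistic programs and ABA frameworks, rules and assumptions are kept independently with given probabilities. The program of an ABA framework consists of its rules and a rule $\alpha\leftarrow\mathit{not}\ \bar\alpha$ for each assumption, which has the probability of $\alpha$.

\paragraph{Games}
An \emph{arena} $G$ is a finite directed multigraph of \emph{positions} and \emph{moves}. Each position is owned by \Pro{} or \Opp, and each move has a colour from a set $C$. The owner of the current position chooses the next move, and loses if there is none. An infinite play is won by \Pro{} if its colour sequence lies in the \emph{winning condition} $\Omega\subseteq C^\omega$, and by \Opp{} otherwise. Let $\win(G,s)$ be $1$ if \Pro{} has a winning strategy from $s$, and $0$ otherwise.

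We call $\Omega$ \emph{positional} if, in every arena and from every position, one of the players has a winning strategy that fixes a single move at each of that player's positions that has a move. We call $\Omega$ \emph{prefix-independent} if adding or removing a finite prefix does not affect membership. The following conditions have both properties~\cite{EJ91,EM79}.
\begin{itemize}
\item \emph{Parity:} colours are natural numbers, called priorities, and the least priority that occurs infinitely often must be even.
\item \emph{Mean payoff:} colours are integer weights, and the limit inferior of their running average must be non-negative.
\end{itemize}

\begin{definition}
A \emph{probabilistic game} consists of an arena $G$, a start position $s$, independent Boolean \emph{events} with rational probabilities, and a \emph{guard} for each move, which is a possibly empty conjunction of events and negated events. A \emph{scenario} $\beta$ assigns truth values to the events. It has probability $P(\beta)$ and determines the arena $G^\beta$ of the moves whose guards hold. The problem \pwin{} is to compute
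\[\sum_\beta P(\beta)\cdot\win(G^\beta,s).\]
\end{definition}

The \emph{size} $n$ of a game is its total number of positions, moves and events. Its \emph{graph} has the positions and events as vertices. For each move, the endpoints and the events in the guard form a clique.

\paragraph{Tree-Decompositions and Tree-Width}
A tree-decomposition of a graph assigns a bag of vertices to each node of a tree, so that each edge lies in a bag and the bags containing any given vertex form a non-empty subtree. Its width is the largest bag size minus one, and the tree-width is the least possible width. For a PAF we use the undirected attack graph. For a program, or the program of an ABA framework, we use the incidence graph, which joins each rule to its atoms. At tree-width $k$, a decomposition of width at most $2k+1$ can be found in time $2^{O(k)}n$~\cite{Kor21}. We assume that given decompositions have $O(n)$ nodes and that $k\ge1$, and we read $\log k$ as $\log(k+1)$.

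By the usual transformation~\cite{CFK15}, we may work with a \emph{nice} decomposition of the same width with $O(kn)$ nodes. Its leaves and root have empty bags. Each non-leaf node introduces a vertex, forgets a vertex, joins two children with equal bags, or \emph{handles} a move whose endpoints and guard events are in the bag. Every move is handled exactly once. We choose the root so that it forgets $s$.

Running times count operations on rational numbers of polynomial bit length. We write $[\varphi]$ for the truth value, $0$ or $1$, of a statement $\varphi$.

\section{Complexity Results for Probabilistic Games}

We first show why listing behaviours is too expensive.

\begin{example}\label{ex:many}
Let \Pro{} own $a$, and let \Opp{} own $b,c,o_1,\dots,o_q$. For each $i$ there is a move $a\to o_i$ of priority $2q+2$ guarded by an event $z_i$, and there are unguarded moves $o_i\to b$ and $o_i\to c$ of priorities $2i$ and $2i+1$. The tree-width is at most four.

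Suppose that the rest of the game returns from $b$ to $a$ with priority $2j+1$, and from $c$ to $a$ with priority $2j$. The cycle through $o_i$ and $b$ favours \Pro{} iff $i\le j$, and the cycle through $o_i$ and $c$ does so iff $j\le i$. Thus \Pro{} wins from $a$ iff $z_j$ holds. All $2^q$ scenarios can therefore be told apart through the three positions $a,b,c$.
\end{example}

Our algorithm only has to tell \emph{paths} apart. Call a non-empty word $u$ over $C$ \emph{good} if $u^\omega\in\Omega$, and \emph{bad} otherwise. For non-empty words, write $u\preceq v$ if $vz$ is good whenever $uz$ is good, for all $z\in C^*$. Two words have the same \emph{type} if $u\preceq v\preceq u$. We apply these terms to walks through their colour sequences. An \emph{operation on types} is a concatenation, a comparison, or a test for being good. These are well defined by Lemma~\ref{lem:words} below.

\begin{theorem}\label{thm:general}
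Let $\Omega$ be positional and prefix-independent. Consider a probabilistic game of size $n$ with a tree-decomposition of width $k$, and let $N$ be the number of types of words of length at most $n$ over its colours. Then \pwin{} can be solved with $(N+2)^{O(k^2)}\cdot n$ arithmetic operations and operations on types.
\end{theorem}

For parity, the type of a word is its least priority, and the types are ordered by $1\prec3\prec\dots\prec4\prec2\prec0$. For mean payoff, the type is the sum of the weights, in the usual order. Hence $N\le n$ in the first case, and $N\le 2nW+1$ in the second, where $W$ bounds the absolute values of the weights.

\begin{corollary}\label{cor:poly}
On games of bounded tree-width, \pwin{} is solvable in polynomial time for parity conditions with any number of priorities, and for mean-payoff conditions with unary weights.
\end{corollary}

For parity conditions the exponent can be made linear.

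\begin{theorem}\label{thm:parity}
For the parity condition with priorities in $\{0,\dots,d\}$, $d\ge1$, and a given tree-decomposition of width $k$, \pwin{} can be solved with $O(dk)^k\cdot n$ operations.
\end{theorem}

\begin{theorem}\label{thm:arg}
On instances of size $n$ and tree-width $k$, each of the following can be computed with $2^{O(k\log k)}\cdot n$ operations:
\begin{enumerate}
\item[(a)] the probability that an atom is true, or that it is false, in the well-founded model of a propositional probabilistic normal program;
\item[(b)] the probability of grounded acceptance in a probabilistic flat ABA framework or a PAF;
\item[(c)] the probability of credulous acceptance under admissible, complete or stable semantics in a bipartite PAF.
\end{enumerate}
\end{theorem}

These theorems are proved in Sections~\ref{sec:alg}, \ref{sec:parity} and~\ref{sec:arg}. The next result limits how far the bounds for games can be improved.

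\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $q,r\ge1$. A binary constraint satisfaction instance with $qr$ values and a decomposition of width $k$ can be transformed in polynomial time into a probabilistic parity game with priorities at most $2q+1$ and a decomposition of width at most $k+r+4$, whose winning probability is positive iff the instance is satisfiable. In particular, \pwin{} for parity is W[1]-hard for the parameter tree-width.
\item[(b)] For mean payoff with binary weights, \pwin{} is $\#$P-hard at tree-width two.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write the values as pairs $(j,i)$ with $1\le j\le r$ and $1\le i\le q$. \Opp{} owns the start $s$, a position $\top$ without moves, positions $o_1,\dots,o_r$, and a position for each variable. \Pro{} owns a position for each constraint. There are unguarded moves of priority $0$ from $s$ to $o_r$ and to all constraints, and of priority $1$ from each $o_{j+1}$ to $o_j$.

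Each pair of values allowed by a constraint $c$ gets an event of probability $1/2$. This event guards a move $c\to\top$ of priority $0$. For each variable $x$ of $c$, with value $(j,i)$ in the pair, it also guards a move $o_j\to x$ of priority $2i$ and a move $x\to o_j$ of priority $2i+1$. Every cycle is reachable from $s$ and belongs to \Opp. So \Pro{} wins iff every constraint has a true event and no cycle is bad.

Suppose that the true events give $x$ two values $(j,i)$ and $(j',i')$. If $j<j'$, then the cycle $o_j\to x\to o_{j'}\to\dots\to o_j$ has least priority $1$. If $j=j'$ and $i<i'$, there is a cycle $o_j\to x\to o_j$ with priorities $2i'$ and $2i+1$, which is bad as well. Conversely, if each variable gets at most one value, then every simple cycle has exactly the priorities $2i$ and $2i+1$ for some $i$, and is good. This proves the equivalence.

For the decomposition, add $s,\top,o_1,\dots,o_r$ to all bags. For each constraint, attach a bag with these positions, the constraint and its two variables. To this bag attach, for each event of the constraint, a copy extended by that event. W[1]-hardness follows with $r=1$, since finding a clique of size $k+1$ is a binary constraint problem with $k+1$ variables.

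(b) Given positive integers $a_1,\dots,a_m,b$, take positions $v_0,\dots,v_m$. Join $v_{i-1}$ to $v_i$ by a move of weight $-a_i$ guarded by $z_i$ and a move of weight $0$ guarded by $\neg z_i$. Add an unguarded move $v_m\to v_0$ of weight $b$. The graph has tree-width two, and \Pro{} wins iff $\sum_i a_iz_i\le b$. With all probabilities $1/2$ this counts knapsack solutions, which is $\#$P-hard.
\end{proof}

To compare (a) with Theorem~\ref{thm:parity}, fix $0<\varepsilon<1$ and consider constraint instances with $Q\ge k$ values. Choose $r=\lceil\varepsilon k/2\rceil$ and $q=\lceil Q/r\rceil$, adding unused values. The game has width $k'\le(1+\varepsilon/2)k+5$, and $dk'=O(Q)$. An algorithm for \pwin{} with running time $(dk)^{(1-\varepsilon)k}n^{O(1)}$ would thus solve these instances in time $O(Q)^{(1-\varepsilon/2)k}n^{O(1)}$, in place of the classical $Q^{k}n^{O(1)}$.

\section{Cancelling Strategies}

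A positional strategy selects one move at each position. We allow several, and attach a sign.

\begin{definition}
A \emph{plan} $\sigma$ selects a non-empty set $\sigma(v)$ of moves at each position $v$ of \Pro{} that has a move. Its sign is $\sgn(\sigma)=\prod_v(-1)^{|\sigma(v)|-1}$. Let $G_\sigma$ consist of the selected moves and all moves of \Opp. The plan is \emph{safe from $s$} if \Pro{} wins every play from $s$ in $G_\sigma$.
\end{definition}

\begin{theorem}\label{thm:cancel}
A winning condition is positional if and only if, for every arena $G$ and position $s$,
\begin{equation}\label{eq:cancel}
\win(G,s)=\sum_{\sigma\text{ safe from }s}\sgn(\sigma).
\end{equation}
\end{theorem}

\begin{example}
Let \Opp{} choose at $s$ between two positions $u,v$ of \Pro. From each of them, \Pro{} can move to the other one or to a position where \Opp{} is stuck. Let \Pro{} lose all infinite plays. A plan is safe iff it does not contain both $u\to v$ and $v\to u$. There are three safe plans with two moves and two with three moves, and $3-2=1$. The union of two winning strategies can be unsafe here, so \eqref{eq:cancel} is not the usual inclusion--exclusion over winning strategies.
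\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:cancel}]
Let $v$ be a position with a non-empty set $E_v$ of moves. For $\emptyset\ne J\subseteq E_v$, obtain $G[v,J]$ by giving $v$ to \Opp{} and keeping only the moves $J$ at $v$. Put $b_e=\win(G[v,\{e\}],s)$. This number does not depend on who owns $v$. Consider the statements
\begin{align}
\win(G,s)&=\max_{e\in E_v}b_e\quad\text{if \Pro{} owns $v$},\label{eq:max}\\
\win(G[v,J],s)&=\min_{e\in J}b_e.\label{eq:min}
\end{align}
In \eqref{eq:max} the inequality $\ge$ always holds, and in \eqref{eq:min} the inequality $\le$ always holds.

Assume that the condition is positional. If \Pro{} wins $G$, a positional winning strategy uses a single move $e$ at $v$, and then $b_e=1$. If \Pro{} does not win $G[v,J]$, a positional winning strategy of \Opp{} uses a single move $e\in J$ at $v$, and then $b_e=0$. So \eqref{eq:max} and \eqref{eq:min} hold. Expanding $1-\prod_e(1-b_e)$ gives
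\begin{equation}\label{eq:maxmin}
\max_{e\in E_v}b_e=\sum_{\emptyset\ne J\subseteq E_v}(-1)^{|J|-1}\min_{e\in J}b_e,
\end{equation}
and therefore, if \Pro{} owns $v$,
\begin{equation}\label{eq:step}
\win(G,s)=\sum_{\emptyset\ne J\subseteq E_v}(-1)^{|J|-1}\win(G[v,J],s).
\end{equation}
Apply \eqref{eq:step} in turn to each position of \Pro{} that has a move. We obtain one term for each plan $\sigma$, with coefficient $\sgn(\sigma)$. Its arena is $G_\sigma$ with all choices made by \Opp, and \Pro{} wins there iff $\sigma$ is safe. This is \eqref{eq:cancel}.

Conversely, assume \eqref{eq:cancel} for all arenas. If \Pro{} wins, then some plan is safe, and picking one move from each $\sigma(v)$ gives a positional winning strategy. Hence \eqref{eq:max} holds. Grouping the plans in \eqref{eq:cancel} by $\sigma(v)$ gives \eqref{eq:step}. Now \eqref{eq:min} follows by induction on $|J|$: compare \eqref{eq:maxmin} and \eqref{eq:step} in the arena where \Pro{} owns $v$ and has exactly the moves $J$ there.

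If \Pro{} does not win, \eqref{eq:min} lets us reduce the choices of \Opp{} to single moves, one position at a time, so that \Pro{} still does not win. In the final arena \Pro{} makes all choices, so \Pro{} loses every play from $s$. The remaining moves of \Opp{} form a positional winning strategy.
\end{proof}

Safety is a property of paths and cycles. We need the following facts, of a kind familiar from the study of positional conditions~\cite{GZ05}.

\begin{lemma}\label{lem:words}
Let $\Omega$ be positional and prefix-independent.
\begin{enumerate}
\item[(a)] Rotating a word does not affect whether it is good. A product of two good words is good, and a product of two bad words is bad.
\item[(b)] The preorder $\preceq$ is total. If $u\preceq v$, then $xuy\preceq xvy$ for all $x,y\in C^*$, and $v$ is good if $u$ is.
\item[(c)] If $u$ is good and $xy$ is non-empty, then $xy\preceq xuy$.
\item[(d)] A plan $\sigma$ is safe from $s$ iff, in $G_\sigma$, neither a bad closed walk nor a position of \Pro{} without moves is reachable from $s$.
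\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim follows from $(uv)^\omega=u(vu)^\omega$. For the second, let \Opp{} own an arena consisting of two cycles that spell $u$ and $v$ from a common position. If $uv$ is bad, then \Opp{} wins, hence wins positionally, so $u$ or $v$ is bad. Giving the arena to \Pro{} proves the third claim.

(b) If $u$ and $v$ are incomparable, there are $z,z'$ such that $uz$ and $vz'$ are good, while $vz$ and $uz'$ are bad. By (a), $uzvz'$ is good and its rotation $(zv)(z'u)$ is bad, a contradiction. Next let $u\preceq v$. If $xuyz$ is good, then so are $uyzx$, $vyzx$ and $xvyz$. The last claim is the definition of $\preceq$ with $z$ empty.

(c) If $xyz$ is good, then so are $yzx$, $uyzx$ and $xuyz$.

(d) Either obstruction yields a play that \Pro{} loses. Conversely, if \Pro{} loses some play, then \Opp{} wins when given all choices in $G_\sigma$. A positional winning strategy leads to a position where \Pro{} is stuck or repeats a bad cycle.
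\end{proof}

\section{Tree-Decomposition-based Algorithm}\label{sec:alg}

We prove Theorem~\ref{thm:general}. First give each position of \Pro{} an additional unguarded move to a new position at which \Pro{} is stuck. This changes no winner. We say that a position \emph{concedes} if a plan selects this move. The new position and moves are not put into the decomposition, and below ``position'' and ``move'' refer to the original ones. By Theorem~\ref{thm:cancel}, we have to sum $P(\beta)\sgn(\sigma)$ over all scenarios $\beta$ and all plans $\sigma$ that are safe from $s$ in that scenario.

Fix a node $t$, and let $I$ be the set of positions forgotten in its subtree. A \emph{partial solution} at $t$ specifies
\begin{itemize}
\item the values of the events that occur in the subtree,
\item a selection among the moves of \Pro{} that are handled in the subtree and have true guards, and
\item which positions of \Pro{} in $I$ concede.
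\end{itemize}
Every position of \Pro{} in $I$ must concede or have a selected move. The \emph{weight} of a partial solution is the probability of the values of the forgotten events, multiplied by $-1$ for each selected move and by $-1$ for each position of \Pro{} in $I$ that does not concede. At the root, partial solutions are exactly the pairs $(\beta,\sigma)$, and their weights are $P(\beta)\sgn(\sigma)$.

A partial solution determines a graph, formed by its selected moves and the handled moves of \Opp{} with true guards. An \emph{inner walk} is a non-empty walk in this graph whose positions lie in $I$, except possibly the first and the last. A position in $I$ is \emph{fatal} if it concedes or lies on a bad closed walk within $I$. The \emph{row} of the partial solution is the tuple $(\beta,Y,X,M)$, where
\begin{itemize}
\item $\beta$ gives the values of the events in the bag,
\item $Y$ is the set of positions of \Pro{} in the bag that have a selected move,
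\item $X$ is the set of positions in the bag that have an inner walk to a fatal position, and
\item for positions $a,b$ in the bag with $a\notin X$, $M(a,b)$ is the least type of an inner walk from $a$ to $b$.
\end{itemize}
The entry $M(a,b)$ is undefined if $a\in X$ or there is no such walk. Undefined terms are ignored in minima, and make products undefined.

If $a\notin X$, then every closed subwalk within $I$ of an inner walk from $a$ is good. By Lemma~\ref{lem:words}(c), removing it does not increase the type. Hence the least type exists and is attained by a walk of length at most $n$. There are therefore at most $4^{k+1}(N+1)^{(k+1)^2}$ rows.

The table $\tau_t$ stores, for each row, the total weight of the partial solutions with that row. We compute the tables bottom-up, and add the weights whenever a row is produced more than once. A leaf has the empty row with weight $1$.

\paragraph{Introduction Nodes}
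A new position has no handled moves, so it belongs to neither $X$ nor $Y$, and its entries in $M$ are undefined. For a new event, each row is copied with both truth values.

\paragraph{Move Nodes}
Let the move go from $a$ to $b$. Rows that falsify its guard are unchanged. To \emph{insert} the move into a row, replace $M(a,b)$ by the minimum of $M(a,b)$ and the type of the move, unless $a\in X$. If \Opp{} owns $a$, we insert the move. If \Pro{} owns $a$, we keep the row and also produce a copy in which the move is inserted, $a$ is added to $Y$, and the weight is negated.

\paragraph{Forget Nodes}
When an event is forgotten, we multiply the weight by the probability of its value and drop it from the row.

Now let a position $v$ be forgotten. If \Pro{} owns $v$, we branch. Either $v$ concedes and the weight is unchanged, or $v$ does not concede and the weight is negated. The second branch requires $v\in Y$. For either owner, call $v$ \emph{lost} if it concedes, if $v\in X$, or if $M(v,v)$ is bad.

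If $v$ is lost, we add to $X$ every $a$ for which $M(a,v)$ is defined, and erase the entries $M(a,\cdot)$. Indeed, once $v$ belongs to $I$, it is fatal or has an inner walk to a fatal position, so each such $a$ has one too. Any other $a\notin X$ has no inner walk to $v$, and thus none to a closed walk through $v$ within $I\cup\{v\}$. Its data are unchanged.

If $v$ is not lost, we leave $X$ unchanged and put
\[M(a,b):=\min\{M(a,b),\ M(a,v)\,M(v,b)\}.\]
Indeed, a closed walk through $v$ within $I\cup\{v\}$ is, up to rotation, a product of inner walks from $v$ to $v$. These are good by Lemma~\ref{lem:words}(b), and so is their product. Thus no position becomes fatal. No new inner walk reaches a fatal position, since its part after the last visit to $v$ would show $v\in X$. Finally, in a new inner walk from $a$ to $b$, the closed walk between the first and last visits to $v$ can be removed by Lemma~\ref{lem:words}(c). The formula then follows from Lemma~\ref{lem:words}(b).

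In both cases we then drop $v$ from the row.

\paragraph{Join Nodes}
Partial solutions at a join node correspond to pairs of partial solutions at the children that agree on $\beta$, and their weights multiply. The two sets of forgotten positions are disjoint, and no move connects them. So every inner walk, and every closed walk within $I$, belongs to one child. We therefore take the unions of the sets $Y$ and of the sets $X$, take the entrywise minimum of the matrices, and erase $M(a,\cdot)$ for $a\in X$.

\paragraph{The Root}
When $s$ is forgotten, all other positions lie in $I$. If $s$ is lost, a conceding position or a bad closed walk is reachable from $s$. If $s$ is not lost, the argument for forget nodes shows that neither is reachable. By Lemma~\ref{lem:words}(d), the answer is the total weight of the cases in which $s$ is not lost.

Each of the $O(kn)$ nodes takes a number of operations polynomial in the bound on the number of rows. Each table entry is a signed sum of at most $2^n$ products of event probabilities, so its bit length is polynomial. This proves Theorem~\ref{thm:general}.\qed

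\section{A Faster Algorithm for Parity Conditions}\label{sec:parity}

The matrix $M$ has an entry for each pair of positions. To prove Theorem~\ref{thm:parity}, we replace it by one rank for each position, in the manner of progress measures~\cite{Jur00}. A safe plan has many rankings, which causes a second over-counting. We cancel it by integrating with respect to the Euler characteristic~\cite{Viro88}, of which only the following elementary form is needed.

\paragraph{A Signed Integral}
For a step function $g$ on $\RR$ with breakpoints $c_1<\dots<c_j$, let $\int g$ be the sum of its values on the $j+1$ open intervals they determine, minus $\sum_i g(c_i)$. Adding a breakpoint does not change this number, so the integral is linear. The indicator of a non-empty open interval, bounded or not, has integral $1$. That of a point has integral $-1$.

We only integrate functions of finitely many real variables whose values depend just on the comparisons among the variables. Integrating out a variable leaves a function of this kind. Integrating out $m$ variables sums the function over all ways of inserting them into the weak order of the other variables, with sign $(-1)^{m-m'}$, where $m'$ is the number of new distinct values. This follows by induction on $m$, and shows that the order of integration is irrelevant. By linearity, a factor that does not depend on a variable can be taken out of the integral over that variable.

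\paragraph{Ranks}
Put $D=d+1$. A \emph{rank} is a vector $x\in\RR^D$, and $x|_p$ denotes its first $p$ coordinates. Using the lexicographic order, define for $0\le p\le D$
\[x\rhd_p y\quad\Longleftrightarrow\quad
\begin{cases}x|_p>y|_p&\text{if $p$ is odd},\\ x|_p\ge y|_p&\text{if $p$ is even}.\end{cases}\]
Unlike in ordinary progress measures, even priorities have coordinates too. This is what makes the signs in the next lemma agree.

\begin{lemma}\label{lem:ranks}
Let $a,b$ be ranks and $0\le p,q\le D$.
\begin{enumerate}
\item[(a)] The set $\{x\mid x\rhd_p a\}$ is upward closed in the lexicographic order, the set $\{x\mid b\rhd_q x\}$ is downward closed, and the indicator of each has integral $1$.
\item[(b)] There is an $x$ with $b\rhd_q x$ and $x\rhd_p a$ iff $b\rhd_{\min(p,q)}a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Closure is immediate. The ranks that agree with $a$ on the first $j$ coordinates and are larger on the next one have integral $(-1)^j$. Thus $\{x\mid x|_p>a|_p\}$ has integral $\sum_{j<p}(-1)^j$, which is $1$ for odd $p$ and $0$ for even $p$. For even $p$ we add the set $\{x\mid x|_p=a|_p\}$, of integral $(-1)^p=1$. The other set is symmetric.

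(b) Let $r=\min(p,q)$. The two relations imply $b|_r\ge x|_r\ge a|_r$, and one of the inequalities is strict if $r$ is odd. Conversely, let $b\rhd_r a$. If $b|_r>a|_r$, choose $x|_r$ strictly between them. Otherwise $r$ is even and $b|_r=a|_r$, and we give $x$ this prefix. If $q>r$ we also choose $x_{r+1}<b_{r+1}$, and if $p>r$ we choose $x_{r+1}>a_{r+1}$. At most one of these two cases occurs.
\end{proof}

\begin{lemma}\label{lem:euler}
Let $H$ be a finite directed multigraph with edge priorities $p(e)\in\{0,\dots,D\}$. Integrating over a rank $\ell(v)$ for each vertex $v$, we have
\[\int\prod_{e:\,u\to v}[\ell(u)\rhd_{p(e)}\ell(v)]\,d\ell=[\text{every closed walk of $H$ has even least priority}].\]
\end{lemma}

\begin{proof}
We use induction on the number of vertices, the empty graph being trivial. A loop of odd priority makes both sides $0$. A loop of even priority can be deleted without changing either side. So assume that there are no loops, and fix the ranks of all vertices but one, $z$.

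The edges leaving $z$ confine $\ell(z)$ to an upward closed set $U$, and the edges entering $z$ confine it to a downward closed set $L$. Upward closed subsets of a linear order are nested, so $U$ is $\RR^D$ or one of the sets in Lemma~\ref{lem:ranks}(a). The same holds for $L$. Hence both have integral $1$, and in particular both are non-empty. If $U\cap L\ne\emptyset$, then $U\cup L=\RR^D$, so $U\cap L$ has integral $1+1-1=1$. Integrating out $\ell(z)$ therefore replaces the factors at $z$ by $[U\cap L\ne\emptyset]$.

By nestedness and Lemma~\ref{lem:ranks}(b), $U\cap L\ne\emptyset$ iff $\ell(u)\rhd_{\min(p(e),p(e'))}\ell(v)$ for all pairs of edges $e:u\to z$ and $e':z\to v$. We obtain the integrand of the graph in which $z$ is deleted and each such pair is replaced by an edge with the smaller priority. Its closed walks have the same least priorities as those of $H$, so the induction hypothesis applies.
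\end{proof}

\paragraph{A Product Formula}
Let $G$ be an arena with priorities at most $d$. Assign to each position a \emph{side}, \Pro{} or \Opp, and a rank. A move $u\to v$ of priority $p$ \emph{fits} if both ends have side \Pro{} and $\ell(u)\rhd_p\ell(v)$, or if both have side \Opp{} and $\ell(u)\rhd_{p+1}\ell(v)$. A position whose side is its owner is \emph{satisfied} if some move from it fits. Any other position is satisfied if all moves from it fit.

\begin{lemma}\label{lem:sides}
For fixed sides, $\int\prod_v[v\text{ is satisfied}]\,d\ell$ is $1$ if the side of every position is its winner, and $0$ otherwise.
\end{lemma}

\begin{proof}
The integral is a product of two factors, one for each side. Let $S$ be the set of positions with side \Pro. We claim that its factor is $1$ if \Pro{} can win from every position of $S$ while keeping the play in $S$, and $0$ otherwise.

The claim is clear if \Opp{} has a move leaving $S$, or if some position of \Pro{} in $S$ has no move into $S$. Otherwise consider the arena induced by $S$. At each position of \Pro, expand ``some move fits'' as in \eqref{eq:maxmin}. By Lemma~\ref{lem:euler}, the factor equals the sum of $\sgn(\sigma)$ over those plans of this arena that leave no bad closed walk. Add a new position of \Opp{} with a move to each position of $S$. By Lemma~\ref{lem:words}(d), these plans are exactly the ones that are safe from the new position. Theorem~\ref{thm:cancel} now gives the claim.

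Exchanging the players and adding one to all priorities gives the corresponding claim for side \Opp. If both factors are $1$, the sides are the winners. The converse holds because, by prefix-independence, a play that follows a winning strategy never leaves that player's winning region.
\end{proof}

To make the product local, write ``some move fits'' as $1-[\text{no move fits}]$. Accordingly, give each position one of three \emph{labels}:
\begin{itemize}
\item \emph{losing}: its side is not its owner, and all its moves must fit;
\item \emph{free}: its side is its owner, and its moves are unconstrained;
\item \emph{blocked}: its side is its owner, and none of its moves may fit.
\end{itemize}
For a move $e$, let $\mathit{ok}_e$ be $1$ if its guard is false or it meets the requirement of the label at its source, and $0$ otherwise. Let $\lambda$ range over the labelings that give $s$ the side \Pro, and let $b(\lambda)$ be the number of blocked positions. By Lemma~\ref{lem:sides}, the winning probability is
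\begin{equation}\label{eq:product}
\sum_\beta P(\beta)\sum_\lambda(-1)^{b(\lambda)}\int\prod_e\mathit{ok}_e(\beta,\lambda,\ell)\,d\ell .
\end{equation}

\paragraph{The Tables}
The \emph{pattern} of a ranking records the comparison of $\ell(u)|_p$ with $\ell(v)|_p$ for all $u,v,p$. It is determined by a sorted list of the positions and the lengths of the common prefixes of consecutive ranks. So $j\ge1$ positions have at most $j!\,(D+1)^{j-1}$ patterns.

At a node $t$, take the factors of \eqref{eq:product} that belong to the moves handled and the vertices forgotten in its subtree. Sum and integrate their product over the values, labels and ranks of the forgotten vertices. The result $\tau_t$ is a function of the event values, labels and ranks in the bag. We show by induction that it depends on the ranks only through their pattern, and how to compute it.

At a leaf, $\tau_t=1$. At an introduction node, $\tau_t$ does not depend on the new vertex. At a move node we multiply by $\mathit{ok}_e$, which is determined by the event values, labels and pattern. At a join node we multiply the two tables pointwise. To forget an event, we sum over its two values, weighted by their probabilities.

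To forget a position $z$, we sum over its labels, with sign $-1$ for \emph{blocked}, and with the restriction on the side if $z=s$. It remains to integrate out $\ell(z)$. Fix the other ranks in the bag. The pattern including $z$ corresponds one-to-one to the following data:
\begin{itemize}
\item the greatest length $j$ of a prefix that $\ell(z)$ shares with another rank in the bag, with $j=0$ if there is no other rank;
\item the group of positions that share this prefix; and
\item if $j<D$, the open interval containing coordinate $j+1$ of $\ell(z)$, among those determined by coordinate $j+1$ of the ranks in this group.
\end{itemize}
The available choices, and the patterns they produce, depend only on the pattern of the other positions. The ranks that realize one choice form a product of $j$ points and $D-j$ open intervals, which has integral $(-1)^j$. So we multiply each entry of the child table by $(-1)^j$ and add it to the entry for the pattern with $z$ removed. This completes the induction.

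The table at the root contains \eqref{eq:product}. Each table has at most
\[3^{k+1}(k+1)!\,(d+2)^k\]
entries, and each entry is processed with $k^{O(1)}$ operations. An entry is a signed sum of at most $O(dk)^n$ products of event probabilities, so its bit length is polynomial. As there are $O(kn)$ nodes, Theorem~\ref{thm:parity} follows.\qed

\section{Argumentation and Extensions}\label{sec:arg}

We use a game for the well-founded semantics in the spirit of~\cite{GRW08}, and include its short correctness proof.

\begin{proof}[Proof of Theorem~\ref{thm:arg}]
(a) There are positions $a^+,a^-$ for each atom and $r^+,r^-$ for each rule. \Pro{} claims at $a^+$ that $a$ is true, and at $a^-$ that it is false.
\begin{itemize}
\item At $a^+$, \Pro{} moves to $r^+$ for a rule $r$ with head $a$. At $r^+$, \Opp{} moves to $b^+$ for a positive body atom $b$, or to $c^-$ for a negated body atom $c$.
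\item At $a^-$, \Opp{} moves to $r^-$ for a rule $r$ with head $a$. At $r^-$, \Pro{} moves to $b^-$ for a positive body atom $b$, or to $c^+$ for a negated body atom $c$.
\end{itemize}
The moves into $r^+$ and $r^-$ are guarded by the event that $r$ is kept. Moves from positive positions have priority $1$, and the others have priority $2$. Thus \Pro{} wins an infinite play iff it eventually stays among the negative positions. We show that, in each scenario, \Pro{} wins from $a^+$ iff $a\in T$, and from $a^-$ iff $a\notin\Gamma(T)$.

From these positions, \Pro{} maintains an index $i$ such that $a\in T_i$ at $a^+$, and $a\notin\Gamma(T_i)$ at $a^-$. At $a^+$, \Pro{} chooses a rule that first derives $a$ in the least model $T_i=\Gamma(\Gamma(T_{i-1}))$. Its positive atoms are derived earlier. Its negated atoms lie outside $\Gamma(T_{i-1})$, so moving to one of them lowers the index. At $a^-$, every rule for $a$ has a positive atom outside $\Gamma(T_i)$ or a negated atom in $T_i$. \Pro{} chooses such an atom and keeps the index. So \Pro{} is never stuck, each stay among the positive positions is finite, and there are finitely many such stays. Hence \Pro{} wins.

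From the other atom positions, \Opp{} maintains $a\notin T$ at $a^+$, and $a\in\Gamma(T)$ at $a^-$. Since $T=\Gamma(\Gamma(T))$, every rule for an atom outside $T$ has a positive atom outside $T$ or a negated atom in $\Gamma(T)$, and \Opp{} chooses it. At $a^-$, \Opp{} chooses a rule that first derives $a$ in $\Gamma(T)$. Its positive atoms are derived earlier, and its negated atoms lie outside $T$. So \Opp{} is never stuck and each stay among the negative positions is finite. Hence \Opp{} wins.

Replacing each atom in a bag by its two positions, and each rule by its two positions and its event, gives a decomposition of the game of width $O(k)$. Theorem~\ref{thm:parity} applies with $d=2$.

(b) The program of an ABA framework satisfies $\Gamma(\Th(S))=\Th(U(S))$. Since $\Th(\emptyset)\subseteq T$, iterating $\Gamma\circ\Gamma$ from $\Th(\emptyset)$ also converges to $T$. Thus $T=\Th(S^*)$, and (a) applies.

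For a PAF, use its ABA representation. Rules for attacks with an absent endpoint do not affect the grounded set, so they may be kept or dropped independently of their endpoints. Replace each argument $a$ in a bag by $a$, $\bar a$ and the rule $a\leftarrow\mathit{not}\ \bar a$, and attach a bag of size three for each attack rule. The width is $O(k)$.

(c) In a bipartite AF, an argument $a$ is credulously accepted under any of the three semantics iff the grounded extension $S^*$ does not attack it (compare~\cite{Dunne07}). For necessity, every admissible set lies in a complete extension, and every complete extension contains $S^*$~\cite{Dung95}.

For sufficiency, call an argument undecided if it is neither in $S^*$ nor attacked by $S^*$. Add to $S^*$ all undecided arguments in the part of the bipartition that contains $a$. The resulting set contains $a$ and has no internal attacks. Every undecided argument has an undecided attacker, which lies in the opposite part. So the set is stable, and hence complete and admissible.

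Finally, $a$ is present and not attacked by $S^*$ iff $a\in\Gamma(T)$. The probability of this is given by (a).
\end{proof}

The algorithms extend in two further directions. First, events need not be independent. Suppose that their joint distribution is a product of tables, as in a Bayesian network, and that the events of each table form a clique in the graph. Each table is then multiplied in at one node whose bag contains its events, and nothing else changes. This covers dependencies between arguments of the kind discussed in~\cite{PW24}.

Second, the owner of a position may be random. Bahmani et al.~\cite{BIP26} show that the winning probability of parity games with random owners is $\#$P-complete in general. Replace each position by one with two moves of priority $d$, guarded by an event and by its negation, that lead to a copy owned by \Pro{} and a copy owned by \Opp. The width grows by a constant factor, so Corollary~\ref{cor:poly} gives polynomial time on bounded tree-width.

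\section{Discussion}

We have shown that the over-counting described in~\cite{PW24} can be cancelled whenever acceptance is decided by a dispute in which neither side needs memory. For prefix-independent conditions, the size of the tables is then governed by the number of types of paths, even where the number of behaviours is exponentially larger.

Probabilities of monadic second-order properties are fixed-parameter tractable for tree-width~\cite{ABS15}. This already gives fixed-parameter tractability for the problems in Theorem~\ref{thm:arg}, where our contribution is the dependence on $k$. It does not give Corollary~\ref{cor:poly}, in which the priorities and weights are part of the input. Cycle removal for stratified cyclic circuits~\cite{ABMS17} increases tree-width exponentially, and so leads to a double-exponential bound for probabilities. Hecher's translation of normal programs under answer-set semantics has width $O(k\log k)$, but does not preserve the number of solutions~\cite{Hec22}. For one-player questions, Po\v{z}ar~\cite{Poz26} computes directed reachability probabilities with $2^{O(k^2)}n$ operations, and Amarilli, Monet and Sagar~\cite{AMS26} treat path lengths in polynomial time for fixed tree-width. Obdr\v{z}\'alek~\cite{Obd03} and Fearnley and Schewe~\cite{FS12} decide parity games of bounded tree-width without uncertainty. The path summaries of Section~\ref{sec:alg} follow that line of work.

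Several other ingredients have precedents. Plans are the memoryless nondeterministic strategies used in the study of permissive strategies~\cite{BJW02}. Splitting the moves at one position is a standard device for positional conditions~\cite{GZ05}, and averaging a maximum with a minimum is familiar from random-turn games~\cite{PSSW07}. If all priorities are $1$, Lemma~\ref{lem:euler} is the acyclicity identity that follows from Stanley's reciprocity theorem~\cite{Sta73}, which was recently used for counting algorithms in~\cite{Ring26}. To our knowledge, the characterization in Theorem~\ref{thm:cancel}, the signed ranks for arbitrary priorities, and the resulting algorithms for games are new.

Some questions remain. We do not know whether the exponent $k^2$ in Theorem~\ref{thm:general} can be made linear for every positional prefix-independent condition. Theorem~\ref{thm:lower} concerns games, and we do not claim that the bounds in Theorem~\ref{thm:arg} are optimal. The algorithms have not been implemented. Since they rely on cancellation, an implementation should use exact arithmetic.

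\end{document}
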